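# Absolute ruin and the number of optimal dividend bands: a dichotomy for risk models with subordinator claims

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dividend optimization for an insurer that earns credit interest and may borrow at debit interest up to a credit limit. The aggregate claims form an arbitrary subordinator, possibly perturbed by a Brownian motion. Suppose that ruin means absolute ruin, or that the Brownian part is present, or that claims have finite intensity. We prove that, for every claim measure, a strategy with finitely many bands is then optimal for Lebesgue-almost every force of discount above the credit interest. Without these hypotheses the statement is false. With no Brownian part and any smaller credit limit, a suitable arbitrarily small relative change in the Lévy density of a gamma process leaves no optimal strategy with finitely many bands, for almost every sufficiently large force of discount. Under ordinary ruin this failure occurs for almost every force of discount above the credit interest.

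**Key words** Absolute ruin, band strategy, dividend optimization, subordinator, value function.

**Mathematics Subject Classification (2020)** 91G05; 93E20; 60G51

## 1 Introduction

The dividend optimization problem asks how an insurer should distribute its reserve in order to maximize the expected discounted dividends paid before ruin. When the reserve has jumps, the answer is usually a band strategy: intervals on which income is retained alternate with intervals on which dividends are paid. Such a strategy is described by a finite list of levels only if the number of bands is finite.

Gerber (1969) proved that a band strategy is optimal in the Cramér–Lundberg model. Azcue and Muler (2005) added reinsurance and gave an example with two bands, and Albrecher and Thonhauser (2008) added interest. Schmidli (2008) and, for spectrally negative Lévy processes, Avram, Palmowski and Pistorius (2015) constructed the bands recursively. These results do not say whether the recursion terminates. Albrecher and Garcia Flores (2023) computed examples with up to four bands, and noted that their algorithm cannot tell in advance whether finitely many suffice. A single barrier is known to be optimal under shape conditions on the claims, such as a completely monotone Lévy density (Loeffen, 2008) or a log-convex density or tail (Kyprianou, Rivero and Song, 2010; Loeffen and Renaud, 2010). Barrier optimality has also been studied for reserve-dependent premiums by Marciniak and Palmowski (2016) and for renewal arrivals by Miao (2026).

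Another line of work, going back to Borch (1969) and Gerber (1971), lets a company in deficit borrow. With premium rate $p$ and force of debit interest $\alpha$, absolute ruin occurs at the debt $p/\alpha$, where interest uses up the whole premium. Cai, Gerber and Yang (2006) studied dividend barriers in a Brownian model of this kind. Zhu (2011) treated compound Poisson claims of intensity $\lambda$, with force of discount $\delta$, and showed that a band strategy is optimal. Under the condition $\alpha>\lambda+\delta$, Theorems 4.5 and 4.6 of that paper show first that the barriers in deficit are isolated, and then that there are none. The number of barriers at positive reserve was left open.

In this paper the claims form any subordinator, a Brownian perturbation is allowed, and the credit limit $K$ is any number in $[0,p/\alpha]$. This includes Zhu's model, the perturbed model of Dufresne and Gerber (1991), and the gamma model of Dufresne, Gerber and Shiu (1991). Write $r$ for the force of credit interest. We prove two results.

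* If $K=p/\alpha$, or the Brownian part is present, or the claims have finite intensity, then for **every** claim measure a finite band strategy is optimal for almost every $\delta>r$ (Theorem 4.6).
* If $K<p/\alpha$ and there is no Brownian part, there are Lévy densities, arbitrarily close to a gamma density, for which **no** finite band strategy is optimal for almost every $\delta>\delta_*$. Here $\delta_*=r$ if $K=0$, and $\delta_*=r+p/K$ otherwise (Theorem 5.1).

Thus, without a Brownian part, the absolute ruin level is the only credit limit at which finiteness for almost every $\delta$ holds for all claim measures. The reason is that the value function is continuous across this level. At any smaller limit it jumps, and the jump carries small oscillations of the claim tail into the marginal value of the reserve.

Several of the tools are borrowed. The value function is described as a least super-solution in Azcue and Muler (2005) and Avram et al. (2015), and we construct it by Perron's method (Ishii, 1987). Monotonicity of optimal decisions in the discount rate is a theme of Quah and Strulovici (2013). Comparing a solution with its translates is the sliding method of Berestycki and Nirenberg (1991). The idea of proving regularity for almost every member of a monotone family comes from the obstacle problem (Monneau, 2003; Figalli, Ros-Oton and Serra, 2020).

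Section 2 formulates the problem and Section 3 gives the properties of the value function that we need. Section 4 proves finiteness, Section 5 constructs the counterexamples, and Section 6 concludes. Three preliminary proofs are in the appendix.

## 2 The model and the optimization problem

Let the aggregate claims $Y$ be a subordinator without drift, whose Lévy measure $\nu$ satisfies $\int(1\wedge\xi)\,\nu(d\xi)<\infty$. Put $\lambda=\nu(0,\infty)\in[0,\infty]$. The compound Poisson model is the case $\lambda<\infty$. Let $B$ be an independent standard Brownian motion. We use the augmented filtration of $(Y,B)$.

Fix $p>0$, $0\le r<\alpha$, $\sigma\ge0$ and $K\in[0,p/\alpha]$. Ruin occurs when the reserve falls below $-K$, so $K=0$ is ordinary ruin and $K=p/\alpha$ is absolute ruin. We take as the state $R_t$ the reserve plus $K$. If $L_t$ denotes the cumulative dividends, then

$$dR_t=c(R_t)\,dt+\sigma\,dB_t-dY_t-dL_t,\qquad c(z)=p+r(z-K)^+-\alpha(K-z)^+ .$$

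The function $c$ is nondecreasing, Lipschitz with constant $\alpha$, and positive on $(0,\infty)$, and $c(z)\le p+rz$ for $z\ge0$. We have $c(0)=0$ exactly under absolute ruin, and then $c(z)\le\alpha z$.

A strategy $L$ is *admissible* if it is adapted, nondecreasing and left-continuous, with $L_0=0$ and $L_{t+}-L_t\le R_t^+$. The time of ruin is $T=\inf\{t:R_t<0\}$. For $\delta>r$, the return function and the value function are

$$V_L(z)=\mathrm E_z\int_{[0,T]}e^{-\delta t}\,dL_t,\qquad V^*(z)=\sup_L V_L(z).$$

A strategy is *optimal* if $V_L=V^*$ on $[0,\infty)$.

**Definition 2.1.** A *finite band strategy* is given by levels

$$0=a_1\le b_1\le a_2<b_2\le\dots\le a_N<b_N<a_{N+1}=\infty .$$

The first zone is $[0,a_2]$, and for $j\ge2$ the $j$th zone is $(a_j,a_{j+1}]$. While the state is in the $j$th zone, everything above $b_j$ is paid out, by a lump sum on entry and by reflection afterwards.

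The state can only move to lower zones, so this strategy is well defined. The following four cases exhaust the model.

* **(A)** $\sigma>0$.
* **(B)** $\sigma=0$, $\lambda=\infty$ and $K=p/\alpha$.
* **(C)** $\sigma=0$ and $\lambda<\infty$.
* **(D)** $\sigma=0$, $\lambda=\infty$ and $K<p/\alpha$.

## 3 The value function

Put $s=\sigma^2/2$, $Z=p/(\delta-r)$ and $k(\xi)=\delta+\nu(\xi,\infty)$. The kernel $k$ is nonincreasing and locally integrable on $[0,\infty)$. For a right-continuous function $v$ of locally bounded variation that vanishes near $-\infty$, define

$$\Phi v(z)=\delta v(z)+\int\big(v(z)-v(z-\xi)\big)\,\nu(d\xi)=\int_{(-\infty,z]}k(z-y)\,dv(y).\tag{3.1}$$

The Hamilton–Jacobi–Bellman equation is $\max\{1-v',\ sv''+cv'-\Phi v\}=0$.

We will use two standard facts on Volterra equations. Let $j\ge0$ be integrable on a bounded interval $(0,X)$, and let $\beta>0$.

* **(V1)** If $c\ge\beta$, the equation $cy=f+j*y$ has a unique solution, in $L^1$ or among finite measures. It is nonnegative if $f$ is.
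* **(V2)** If $y\ge0$ is integrable and $\beta y\le A+j*y$ for a constant $A\ge 0$, then $y\le CA$. Here $C$ depends only on $\beta$, $X$ and an integrable majorant of $j$.

Both hold because $y\mapsto\beta^{-1}j*y$ is a contraction when the norms are weighted by $e^{-\theta z}$ with $\theta$ large. Throughout, $C$ denotes a constant that may change from line to line.

**Definition 3.1.** A *super-solution* is a right-continuous function $v:\mathbb R\to[0,\infty)$ such that $v=0$ on $(-\infty,0)$, $v(z)-z$ is nondecreasing on $[0,\infty)$, and $sv''+cv'\le\Phi v$ on $(0,\infty)$ in the sense of distributions.

**Lemma 3.1.** *There is a least super-solution $V$. It is absolutely continuous on $[0,\infty)$, satisfies $z\le V(z)\le z+p/\delta$ there, and has slope $1$ on $(Z,\infty)$. It is nonincreasing in the kernel $k$. It converges locally uniformly when $\delta$ converges in $(r,\infty)$ and the tail of $\nu$ converges uniformly.*

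**Lemma 3.2.** *In cases (A) and (B), $V$ is Lipschitz on $\mathbb R$, and in particular $V(0)=0$. In case (B), $V(z)=z$ on some interval $[0,z_*]$ with $z_*>0$. In case (C), $V$ is locally Lipschitz on $(0,\infty)$; it is Lipschitz on $[0,\infty)$ if $c(0)>0$, and $V(0)=0$ if $c(0)=0$.*

Define

$$g=\Phi V-c,\qquad G=\Phi V-cV'-sV''\ge0 .$$

Suppose that $V$ is locally Lipschitz on $(0,\infty)$. Dominated convergence in (3.1) then shows that $g$ is right-continuous and lower semicontinuous there, and continuous if $\nu$ has no atoms. In cases (A) and (B), $g$ is continuous on $[0,\infty)$. In case (C) it is also right-continuous at $0$.

**Theorem 3.3.** *Suppose that $V$ is locally Lipschitz on $(0,\infty)$. Then its right derivative $u$ exists and is right-continuous there. Call the components of $\mathcal C=\{z>0:u(z)>1\}$ the bands, and their right endpoints the barriers.*

*(i) On each band, $sV''+cu=\Phi V$. At each barrier $b$, $u(b)=1$ and $g(b)=0$.*

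*(ii) If $\sigma>0$, then $u$ is Lipschitz on $(0,\infty)$ and $V$ is $C^2$ on each band.*

*(iii) If $\sigma=0$, then $1\le u\le1+g/c$. For each component $(b',b)$ of the open set $\{z>0:g(z)>0\}$ there is $a\in[b',b]$ such that $u=1$ on $(b',a)$ and $u=1+g/c$ on the rest of $(b',b)$.*

*(iv) In cases (B) and (C), either $g(0)=0$, or $c(0)>0$ and $u=1+g/c$ on a right neighbourhood of $0$.*

These three statements are proved in the appendix. The next theorem links $V$ to the control problem.

**Theorem 3.4.** *(i) $V^*\le V$.*

*(ii) In cases (A)–(C), if there are finitely many bands, then some finite band strategy has return function $V$, and is therefore optimal.*

*(iii) If $\sigma=0$ and a finite band strategy satisfies $V_L=V$ on $(0,\infty)$, then $V'=1$ on each $(b_j,a_{j+1})$ and $G=0$ a.e. on each $(a_j,b_j)$.*

**Proof.** Take a smooth probability density $\chi$ supported in $(0,1)$. Put $V^\epsilon(z)=\int V(z+\epsilon y)\chi(y)\,dy$ and

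$$G^\epsilon=\Phi V^\epsilon-c(V^\epsilon)'-s(V^\epsilon)''.$$

For $z\ge0$ we have $(V^\epsilon)'(z)\ge1$. Moreover $G^\epsilon(z)$ is the corresponding mollification of $G$ plus the term

$$\int\big(c(z+\epsilon y)-c(z)\big)V'(z+\epsilon y)\chi(y)\,dy\ \in\ \big[0,\ C(V(z+\epsilon)-V(z))\big].$$

In particular $G^\epsilon\ge0$. Let $L^c$ be the continuous part of $L$. By Itô's formula, the process

$$e^{-\delta t}V^\epsilon(R_{t+})+\int_0^te^{-\delta\tau}\big[G^\epsilon(R_\tau)\,d\tau+(V^\epsilon)'(R_\tau)\,dL^c_\tau\big]+\sum_{\tau\le t}e^{-\delta\tau}\big[V^\epsilon(R_\tau)-V^\epsilon(R_{\tau+})\big],\tag{3.2}$$

stopped at $T$, is a nonnegative local martingale. Hence

$$V_L(z)+\mathrm E_z\int_0^Te^{-\delta t}G^\epsilon(R_t)\,dt\le V^\epsilon(z).\tag{3.3}$$

Letting $\epsilon\to0$ proves (i).

(ii) Take for $a_j$ and $b_j$ the endpoints of the bands, adding $a_1=b_1=0$ if no band starts at $0$. The controlled state is bounded above, so (3.2) is an $L^2$-bounded martingale. Take expectations at $T$ and let $\epsilon\to0$.

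The measure $dL^c$ is carried by the times when $R$ equals some $b_j$, and $(V^\epsilon)'(b_j)\to1$. There are at most $N$ lump sums, each within an interval on which $u=1$. The functions $G^\epsilon$ are uniformly bounded on the range of the state, and tend to $0$ on each $[a_j,b_j)$. If $\sigma>0$, the time spent at $b_j$ has measure zero. If $\sigma=0$, then $G^\epsilon(b_j)\to0$, because $0\le G\le g$ and $g(b_j+)=0$. Finally $V^\epsilon(R_{T+})\to0$ on $\{T<\infty\}$. Indeed $R_{T+}\le0$, and in the only case with $V(0)>0$ ruin is caused by a claim, so that $R_{T+}<0$. Dominated convergence gives $V_L=V$.

(iii) The first assertion follows from Definition 2.1. Let $a_j<z<z'<b_j$. Since $Y$ has no drift, $\mathrm P(Y_t<\epsilon')>0$ for all $t,\epsilon'>0$. So with positive probability the state passes from $z$ to $z'$ within a fixed time, without leaving $(a_j,b_j)$. All jumps are downward, so during this passage $\int G^\epsilon(R_t)\,dt\ge\int_z^{z'}G^\epsilon/c$. Letting $\epsilon\to0$ in (3.3) gives $\int_z^{z'}G/c=0$. $\square$

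## 4 The optimal dividend strategy

In this section we assume (A), (B) or (C). The plan is to show that the bands shrink as $\delta$ increases, and that locally each band shrinks at a speed bounded below. Their total length is a monotone function of $\delta$, so it has a finite derivative almost everywhere, and this bounds their number.

Let $r<\delta_1<\delta_2$ and $d=\delta_2-\delta_1$. Subscripts $1$, $2$ and $\delta$ on $V$, $u$, $g$, $G$, $\Phi$ and $\mathcal C$ indicate the force of discount. For $\eta\ge0$ put $c_\eta=c(\cdot+\eta)$, $\Delta_\eta=V_1(\cdot+\eta)-V_2$ and

$$\Gamma_\eta=(\Phi_1V_1)(\cdot+\eta)-\Phi_2V_2=\Phi_1\Delta_\eta-d\,V_2 .\tag{4.1}$$

Almost everywhere on $(0,\infty)$,

$$\Gamma_\eta=s\Delta_\eta''+c_\eta\Delta_\eta'+(c_\eta-c)u_2+G_1(\cdot+\eta)-G_2 .\tag{4.2}$$

Call a local maximum a *peak*, and a local minimum a *trough*, if it is strict on the left.

**Lemma 4.1.** *At a peak $z>0$ of $\Delta_\eta$ we have $\Gamma_\eta\le(c_\eta-c)u_2$. At a trough $z>0$ the reverse inequality holds.*

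**Proof.** At a peak, every left neighbourhood of $z$ contains points $z'$ with $\Delta_\eta'(z')>0$. For such points $z'+\eta\in\mathcal C_1$.

If $\sigma>0$, then $\Delta_\eta'$ is Lipschitz and vanishes at $z$. So every left neighbourhood contains a set of positive measure on which $\Delta_\eta'>0$ and $\Delta_\eta''<0$. On this set $G_1(\cdot+\eta)=0$. We let the point tend to $z$ in (4.2).

If $\sigma=0$, Theorem 3.3(iii) shows that either $g_1(z+\eta)=0$ or $z+\eta\in\mathcal C_1$. In both cases $\Phi_1V_1=cu_1$ at $z+\eta$. Also $u_1(z+\eta)\le u_2(z)$ and $\Phi_2V_2\ge cu_2$, and the claim follows.

At a trough, $z$ is approached from the left by points of $\mathcal C_2$. The same arguments apply with the roles of $V_1$ and $V_2$ exchanged. $\square$

We will also use the following maximum principle. Suppose that $\Omega=\sup_{x\le y}(f(x)-f(y))$ is positive and is attained at $(x,y)$. Then

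$$\Phi f(x)-\Phi f(y)=\delta\Omega+\int\big[\Omega-f(x-\xi)+f(y-\xi)\big]\,\nu(d\xi)>0 .\tag{4.3}$$

We always choose first $x$ and then $y$ as small as possible. Then $x$ is a peak and $y$ is a trough.

**Theorem 4.2.** *The function $V_1-V_2$ is nondecreasing. Hence $u_2\le u_1$ and $\mathcal C_2\subset\mathcal C_1$.*

**Proof.** By Lemma 3.1, $\Delta_0$ is nonnegative, continuous on $[0,\infty)$ and eventually constant. If it is not nondecreasing, take $0\le x<y$ as in (4.3). Lemma 4.1 gives $\Gamma_0(y)\ge0$, and $\Gamma_0(x)\le0$ if $x>0$.

If $x=0$, then $V_1(0)>0$, so we are in case (C) with $c(0)>0$. Theorem 3.3(iii) and (iv) give

$$\Phi_1V_1(0)=c(0)u_1(0)\le c(0)u_2(0)\le\Phi_2V_2(0),$$

so again $\Gamma_0(x)\le0$. But (4.1) and (4.3) imply $\Gamma_0(x)>\Gamma_0(y)$, a contradiction. $\square$

In the next two lemmas $\delta$ ranges over a compact interval $D=[\underline\delta,\overline\delta]\subset(r,\infty)$, and constants do not depend on $\delta\in D$. We set $u=0$ on $(-\infty,0)$.

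**Lemma 4.3.** *In cases (A) and (B) there is $C_0>0$ such that $u_\delta(y)-u_\delta(x)\ge-C_0(y-x)$ for all real $x<y$ and all $\delta\in D$.*

**Proof.** By Theorem 4.2 and Lemma 3.2, the functions $u_\delta$ are uniformly bounded and the bands lie in a fixed bounded interval. In case (A), $u'=(\Phi V-cu)/s$ is therefore uniformly bounded on the bands, and $u=1$ elsewhere on $(0,\infty)$. The jump of $u$ at $0$ is upward, so the claim follows.

In case (B) all bands lie in $[z_*,\infty)$ for a fixed $z_*>0$. Fix $h>0$ and put

$$\omega(z)=\sup\{u(x)-u(y):x\le y\le x+h,\ y\le z\}.$$

If $x<y$ and $u(x)>u(y)$, then $x$ lies in a band. If $y$ lies beyond the barrier of that band, replacing $y$ by the barrier does not decrease $u(x)-u(y)$. So we may assume that $cu=k*u$ at both points. Then

$$c(x)\big(u(x)-u(y)\big)=\big(c(y)-c(x)\big)u(y)+\int_0^\infty k(\xi)\big(u(x-\xi)-u(y-\xi)\big)\,d\xi\le Ch+(k*\omega)(y).$$

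Since $k*\omega$ is nondecreasing, $c(z_*)\omega\le Ch+k*\omega$. By (V2), $\omega\le C_0h$. $\square$

Call a nondegenerate compact interval in $(0,\infty)$ *stable* if it has a neighbourhood that is contained in $\mathcal C_\delta$ for all $\delta\in D$, or is disjoint from $\mathcal C_\delta$ for all $\delta\in D$. A *window* is the open interval between two disjoint stable intervals whose convex hull does not contain $K$.

**Lemma 4.4.** *In cases (A) and (B), let $O$ be a window. There is $\theta>0$ such that*

$$u_1(z+\eta)\ge u_2(z)\qquad\text{for } z\in O,\quad \delta_1<\delta_2\text{ in }D,\quad 0\le\eta\le\theta d .$$

**Proof.** By Theorem 4.2 we may assume $\eta>0$. Let $[X,X']$ be the convex hull of the two stable intervals. For $\theta$ small, $\eta\le1$ and $c_\eta-c$ is constant on $[X,X']$, with value in $[0,\alpha\eta]$. By Theorem 4.2 and Lemma 4.3, $\Delta_\eta'\ge-C_0\eta$ on $\mathbb R$. Also $\Delta_\eta'=0$ outside $[-1,X'']$ for a fixed $X''>X'$.

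Fix a smooth nondecreasing function $P$, vanishing near $-\infty$, such that $P'$ has compact support, $P'=1$ on $[-1,X]\cup[X',X'']$, and $P'=0$ near the closure of $O$. Put

$$f=\Delta_\eta+2C_0\eta P,\qquad Q=2C_0\eta\,(sP''+c_\eta P').$$

It suffices to show that $f$ is nondecreasing. Suppose it is not. The function $f$ is nondecreasing on each side of $[X,X']$, and strictly increasing on $[-1,X]$ and on $[X',X'']$. So there are points $x<y$ as in (4.3), and they lie in $[X,X']$. We claim that

$$\Gamma_\eta+Q\le(c_\eta-c)u_2\ \text{ at }x,\qquad \Gamma_\eta+Q\ge(c_\eta-c)u_2\ \text{ at }y.\tag{4.4}$$

Each of the two points lies in one of three places.

*In the closure of $O$.* Here $P$ is locally constant, and Lemma 4.1 applies.

*In a stable interval contained in the bands.* For $\theta$ small, (4.2) holds classically near the point, with both $G$ terms equal to zero. We use $f'=0$ together with $sf''(x)\le0$ or $sf''(y)\ge0$.

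*In a stable interval disjoint from the bands.* Near such an interval $\Delta_\eta$ is constant and $f$ is nondecreasing, so the trough $y$ cannot lie there. Suppose that $x$ does. Then $\Delta_0$ is constant on $[x-\epsilon,x+\epsilon]$ for a fixed $\epsilon>0$. Let $z$ be the least point of $[0,x]$ with $\Delta_0(z)=\Delta_0(x)$. Either $z=0$, where $\Gamma_0=0$, or $z$ is a peak of $\Delta_0$. In both cases $\Gamma_0(z)\le0$.

Since $k$ is nonincreasing, and $\Delta_0$ is nondecreasing and constant on $[z,x]$, the function $\Phi_1\Delta_0$ is nonincreasing on $[z,x]$. By (4.1), $\Gamma_0(x)\le-\epsilon d$. Next, with the kernel $k$ of $\delta_1$,

$$\Phi_1V_1(t)=\int_0^tk+\int_0^tk(t-\xi)(u_1(\xi)-1)\,d\xi ,$$

and the last integral is nonincreasing on any interval where $u_1=1$. Therefore $\Gamma_\eta(x)\le\Gamma_0(x)+k(X)\eta$. It follows that $\Gamma_\eta(x)+Q(x)\le-\epsilon d+C\eta\le0$ for $\theta$ small. This completes the proof of (4.4).

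Now let

$$H=d\,V_2+(c_\eta-c)u_2+2C_0\eta\,\Phi_1P-Q .$$

By (4.1) and (4.4), $\Phi_1f(x)\le H(x)$ and $H(y)\le\Phi_1f(y)$. The last two terms of $H$ have Lipschitz constant at most $C\eta$. So Lemma 4.3 gives $H(y)-H(x)\ge(d-C\eta)(y-x)\ge0$ for $\theta$ small. Hence $\Phi_1f(x)\le\Phi_1f(y)$, contrary to (4.3). $\square$

In case (C) a short argument controls the lower ends of the bands instead.

**Lemma 4.5.** *In case (C), put $q_i=\lambda+\delta_i$. If $0<x<y$, $x\notin\mathcal C_1$ and $y\in\mathcal C_2$, then $\int_x^ydz/c(z)\ge d/(q_1q_2)$.*

**Proof.** By Theorem 3.3 there is $b\in[0,x]$ such that $g_1(b)=0$ and $V_1$ has slope $1$ on $[b,x]$. By Theorem 4.2, $\Delta_0(b)=\Delta_0(x)$. Put $A=V_1(y)-V_1(b)>0$. We have

$$\Gamma_0=g_1-g_2=q_2\Delta_0-\nu*\Delta_0-d\,V_1,\qquad \Gamma_0(b)\le0\le\Gamma_0(y),$$

where the last inequality holds because $u_1(y)\ge u_2(y)>1$. As $\nu*\Delta_0$ is nondecreasing, $q_2(\Delta_0(y)-\Delta_0(x))\ge dA$. On the other hand, $g_1=g_1-g_1(b)\le q_1A$ on $[x,y]$, so $\Delta_0'\le g_1/c\le q_1A/c$ there. Integrating gives the claim. $\square$

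**Theorem 4.6.** *Suppose that $K=p/\alpha$, or $\sigma>0$, or $\lambda<\infty$. Then for Lebesgue-almost every $\delta>r$ a finite band strategy is optimal.*

**Proof.** The hypothesis means that (A), (B) or (C) holds. By Theorem 3.4 it suffices to show that there are finitely many bands for almost every $\delta$.

*Cases (A) and (B), away from $0$ and $K$.* Fix $D$ and a window $O$, and let $\ell(\delta)$ be the Lebesgue measure of $\mathcal C_\delta\cap O$. This function is nonincreasing. Let $b\in O$ be a barrier for some $\delta$ in the interior of $D$. For small $t>0$, the interval $(b-\theta t,b)$ lies in $\mathcal C_\delta\cap O$. It is disjoint from $\mathcal C_{\delta+t}$, by Lemma 4.4 and $u_\delta(b)=1$. So $n$ barriers in $O$ force $\ell(\delta)-\ell(\delta+t)\ge n\theta t$ for all small $t$. Wherever $\ell$ is differentiable, $O$ therefore contains at most $|\ell'(\delta)|/\theta$ barriers. We discard the null sets on which $\ell$ is not differentiable, for the countably many choices of $D$ and of stable intervals with rational endpoints.

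For an open interval $I\subset(0,\infty)$ with rational endpoints, let $\kappa(I)=\sup\{\delta:\mathcal C_\delta\cap I\ne\emptyset\}$, with $\sup\emptyset=r$. We discard these countably many values too. If $\delta\ne\kappa(I)$, Theorem 4.2 shows that $I$ contains a rational interval that is stable for every sufficiently small $D$ around $\delta$. So for each remaining $\delta$, every point of $(0,\infty)\setminus\{K\}$ lies in one of our windows. The barriers can then accumulate only at $0$ or $K$.

*Cases (A) and (B), at $K>0$.* Suppose that barriers $b_n$ converge strictly monotonically to $K$. Let $J_n$ be the open interval between $b_n$ and $K$, and let $m_n(\xi)$ be the mean of $u$ over $J_n-\xi$. Since $g(b_n)=0=g(K)$, for large $n$

$$c'(K\pm)=\delta m_n(0)+\int\big(m_n(0)-m_n(\xi)\big)\,\nu(d\xi),$$

where the sign is that of $b_n-K$. Lemma 4.3 gives $1\le u\le1+C_0|J_n|$ on $J_n$. For $\xi<K/2$ and large $n$, it follows that

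$$-C_0\xi\le m_n(0)-m_n(\xi)\le\frac1{|J_n|}\int_{J_n\setminus(J_n-\xi)}(u-1)\le C_0\xi .$$

The function $u$ is bounded and has one-sided limits. Dominated convergence yields

$$c'(K\pm)=\delta+\int\big(1-u_\delta((K-\xi)\pm)\big)\,\nu(d\xi).$$

As $u_\delta$ is nonincreasing in $\delta$, this holds for at most one $\delta$ for each sign.

*Cases (A) and (B), at $0$.* If barriers $b_n$ decrease to $0$, then $u(0+)=1$ and $c(b_n)=\Phi V(b_n)=(1+o(1))\int_0^{b_n}k$. This forces $c(0)=0$, and then $\alpha=\lambda+\delta$. So for almost every $\delta$ the barriers form a bounded set without accumulation points, which is finite.

*Case (C).* Let $X=0$ if $c(0)>0$, and let $X$ be any positive rational otherwise. Put $\ell(\delta)=\int_{\mathcal C_\delta\cap(X,\infty)}dz/c$. When $\delta$ increases by a small amount $t$, Lemma 4.5 shows that each band with lower end above $X$ loses at least $t/((\lambda+\delta)(\lambda+\delta+t))$ of this integral. So for almost every $\delta$ there are at most $(\lambda+\delta)^2|\ell'(\delta)|$ such bands.

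It remains to exclude barriers $b_n\downarrow0$ when $c(0)=0$. For such barriers $\alpha b_n=\Phi V(b_n)\ge k(b_n)b_n$, so $\alpha\ge\lambda+\delta$. Also, for small $t>0$,

$$0\le g(b_n+t)-g(b_n)\le(\lambda+\delta)\big(V(b_n+t)-V(b_n)\big)-\alpha t ,$$

so $\alpha\le\lambda+\delta$, as in Zhu (2011, Theorem 4.5). This leaves at most one value of $\delta$. $\square$

## 5 Credit limits below the critical value

In this section $\sigma=0$ and $K<p/\alpha$, so that $c\ge c(0)>0$ on $[0,\infty)$. Put $\delta_*=r$ if $K=0$, and $\delta_*=r+p/K$ otherwise. For $\delta>\delta_*$, the function $c$ is affine, with slope $\rho<\delta$, on an interval $[0,Z')$ with $Z'>Z$.

**Theorem 5.1.** *Let $\sigma=0$ and $0\le K<p/\alpha$. Let $f_0$ be a completely monotone function with $\int(1\wedge\xi)f_0(\xi)\,d\xi<\infty$ and $\int f_0=\infty$, and let $0<\epsilon<1$. There is a continuous Lévy density $f$ with $|f-f_0|\le\epsilon f_0$ such that, for Lebesgue-almost every $\delta>\delta_*$, no finite band strategy is optimal.*

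The gamma, inverse Gaussian and stable subordinators all have such densities $f_0$. When $K=r=0$, a single barrier is optimal for $f_0$ itself at every $\delta>0$ (Loeffen, 2008).

Say that $(\delta,\nu)$ has *$n$ alternations* if there are compact intervals $I_1,J_1,\dots,I_n,J_n$ in $(0,\infty)$, non-overlapping and in increasing order, such that

$$\int_{I_i}(V'-1)>0,\qquad\int_{J_i}G>0\qquad(i=1,\dots,n).$$

Since $G=(k*V-cV)'+c'V$, Lemma 3.1 shows that this property persists under small changes of $\delta$ and uniformly small changes of the tail of $\nu$.

Call $\nu$ *regular* if it has a positive density and its tail differs from that of $f_0$ by a function in $C_c^\infty(0,\infty)$. For regular $\nu$, let $U=U_\delta$ be the locally integrable solution of

$$cU=k+k*U,$$

and put $W(z)=1+\int_0^zU$ for $z\ge0$ and $W(z)=0$ for $z<0$.

**Lemma 5.2.** *Let $\nu$ be regular and $\delta>\delta_*$.*

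*(i) $U$ is smooth on $(0,Z')$ and $U(0+)=\infty$. Its infimum $\mu$ is positive and is attained, only in $(0,Z)$. Moreover $V(0)=1/\mu$ and $V'\le U/\mu$.*

*(ii) The minimizers of $U_\delta$ are nonincreasing in $\delta$. For almost every $\delta$ there is a unique minimizer $b$, and $U_\delta''(b)>0$.*

**Proof.** (i) For $\tau$ near $1$, put $U^\tau(z)=\tau U(\tau z)$ and $k^\tau(z)=\tau k(\tau z)$. Then

$$c(\tau z)U^\tau=k^\tau+k^\tau*U^\tau .$$

A completely monotone function $F$ satisfies $\xi^j|F^{(j)}(\xi)|\le C_jF(\xi/2)$, by Bernstein's representation. So every $\xi^jk^{(j)}(\xi)$ is integrable near $0$, and $\tau\mapsto k^\tau$ is smooth with values in $L^1(0,X)$ for each $X<Z'$. The operators $y\mapsto c(\tau\,\cdot)y-k^\tau*y$ are then smooth in $\tau$, and they are invertible by (V1). Hence $\tau\mapsto U^\tau$ is smooth with values in $L^1(0,X)$. Its $j$th derivative at $\tau=1$ is the distribution $z^jU^{(j)}+jz^{j-1}U^{(j-1)}$. So all derivatives of $U$ are locally integrable on $(0,Z')$, and $U$ is smooth there. Since $U\ge k/c$, we have $U(0+)=\infty$.

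The function $w=V(0)U-V'$ satisfies

$$cw=G+k*w.\tag{5.1}$$

By (V1), $w\ge0$. So the essential infimum $\mu$ of $U$ satisfies $\mu V(0)\ge1$. Since $W/\mu$ is a super-solution, equality holds. For $z\ge Z$,

$$U(z)\ge\frac{\delta W(z)}{c(z)}\ge\frac{\delta(1+\mu z)}{p+rz},$$

and the infimum of the right side over $z\ge Z$ exceeds $\mu$. This proves (i).

(ii) Let $\delta'>\delta$ and $S=U_{\delta'}-U_\delta$. Then $cS=(\delta'-\delta)W_{\delta'}+k*S$, where $k$ is the kernel of $\delta$. Let $\pi$ be the measure on $[0,Z]$ that solves

$$c\,\pi=(\delta'-\delta)\,dW_{\delta'}+(k-\rho)*\pi .$$

It is nonnegative because $k\ge\rho$. Its distribution function solves the equation for $S$, and so equals $S$. Therefore, on $(0,Z)$,

$$S'\ge(\delta'-\delta)U_{\delta'}/c\ge\beta(\delta'-\delta),\qquad \beta=\delta/c(Z)^2 .$$

It follows that no minimizer of $U_{\delta'}$ exceeds a minimizer of $U_\delta$. So the minimizer is unique for all but countably many $\delta$, and any selection $b(\delta)$ is differentiable almost everywhere. Finally,

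$$0=U_{\delta'}'(b(\delta'))\ge U_\delta'(b(\delta'))+\beta(\delta'-\delta).$$

At a point of differentiability of $b$, divide by $\delta'-\delta$ and let $\delta'\downarrow\delta$. This gives $U_\delta''(b(\delta))\,b'(\delta)\le-\beta$. So the second derivative at the minimizer is nonzero, and hence positive. $\square$

By part (i), $V$ is locally Lipschitz on $(0,\infty)$ when $\nu$ is regular, so Theorem 3.3 applies.

**Lemma 5.3.** *Let $\nu$ be regular, and suppose that $\delta>\delta_*$ and that $U_\delta$ has a unique minimizer $b$, with $U_\delta''(b)>0$. Let $m\in C_c^\infty(0,\infty)$ with $m(b)>0$, and put*

$$e_h(z)=h\,m(z)\sin(2\pi z/h).$$

*Suppose that adding $e_h$ to the tail of $\nu$ gives a regular measure $\nu_h$ for every $h\in(0,1]$. Then, for each $n$, the pair $(\delta,\nu_h)$ has $n$ alternations for all sufficiently small $h$.*

**Proof.** Write $k,U$ for the functions belonging to $\nu$, and $k_h,U_h,\mu_h$ for those belonging to $\nu_h$. The symbols $V,u,g,G,w$ refer to $\nu_h$. Constants do not depend on $h$ or on the index $j$ below.

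*Step 1: the perturbation of $U$.* The difference $E=U_h-U$ solves $cE=e_h+e_h*U+k_h*E$. By (V2), $|E|\le Ch$ on $(0,Z]$. Extend $E$ and $e_h$ by zero to the left. Periodicity of the sine gives $|e_h(z)-e_h(z-h)|\le Ch^2$. Subtracting the equations at $z$ and $z-h$, and using (V2) and the Lipschitz continuity of $c$, we obtain

$$|E(z)-E(z-h)|\le Ch^2,\qquad z\le Z.\tag{5.2}$$

By the Riemann–Lebesgue lemma, $e_h*U$ and $k_h*(e_h/c)$ are $o(h)$ uniformly on $(0,Z]$. Applying (V2) to $|E-e_h/c|$ gives

$$E=e_h/c+o(h)\quad\text{uniformly on }(0,Z].\tag{5.3}$$

Let $z_0$ minimize $E$ on $[b,b+h]$, and put $z_j=z_0+jh$. For some $\beta>0$ we have $U(z)\ge U(b)+2\beta(z-b)^2$ on $(0,Z]$. Also $U(z)\le U(b)+C(z-b)^2$ on $[b,Z]$. By (5.2), $E(z)\ge E(z_0)-Ch(|z-b|+h)$ and $E(z_j)\le E(z_0)+Cjh^2$. Hence

$$U_h(z)\ge U(b)+E(z_0)+\beta(z-b)^2-Ch^2,\qquad U_h(z_j)\le U(b)+E(z_0)+C(j+1)^2h^2 .$$

In particular $\mu_h=U(b)+E(z_0)+O(h^2)$. So the nonnegative function $\gamma=c\,(U_h/\mu_h-1)$ satisfies, for some $\beta_1>0$,

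$$\gamma(z)\ge\beta_1(z-b)^2-Ch^2\quad(0<z\le Z),\qquad\gamma(z_j)\le Cj^2h^2\quad(j\ge1,\ z_j\le Z).\tag{5.4}$$

For fixed $j\ge1$, (5.3) gives

$$\int_{z_{j-1}}^{z_j}(U_h-\mu_h)\,dz\ge\int_{z_{j-1}}^{z_j}(U_h-\mu_h)\sin\frac{2\pi z}h\,dz=\frac{m(b)}{2c(b)}h^2+o(h^2).\tag{5.5}$$

Put $y=k_h*w$. By (5.1) and Theorem 3.3(iii),

$$cw=y+G,\qquad g=\gamma-y\ge0.\tag{5.6}$$

*Step 2: each interval $[z_{j-1},z_j]$ meets a band.* Fix $j\ge1$, and suppose that $u=1$ a.e. on $[z_{j-1},z_j]$. Then $w=U_h/\mu_h-1$ there. For small $h$, (5.4)–(5.6) give

$$Cj^2h^2\ge\gamma(z_j)\ge y(z_j)\ge k_h(h)\int_{z_{j-1}}^{z_j}w\ge\beta_2\,k_h(h)\,h^2$$

with $\beta_2>0$. But $k_h(h)\to\infty$, because $\lambda=\infty$. So $\int_{z_{j-1}}^{z_j}(u-1)>0$ for all small $h$.

*Step 3: the bands end soon.* We claim that there is an integer $M\ge2$, independent of $j$ and $h$, such that $\int_{z_j}^{z_{Mj}}G>0$ whenever $j\ge1$ and $z_{Mj}\le Z$.

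Suppose that this integral vanishes. Let $\zeta\ge z_{Mj}$ be the largest point such that $G=0$ a.e. on $[z_j,\zeta]$. Beyond $Z$ we have $G=g\ge\delta z-p-rz>0$, so $\zeta\le Z$. If $g(\zeta)$ were positive, Theorem 3.3(iii) would place $\zeta$ inside a band, contrary to its maximality. So $g(\zeta)=0$.

Since $k_h$ is nonincreasing and $w\ge0$, (5.6) gives

$$y(z)\le y(z_j)+\frac1{c(0)}\int_{z_j}^zk_h(z-\xi)\,y(\xi)\,d\xi,\qquad z_j\le z\le\zeta .$$

By (V2), $\gamma(\zeta)=y(\zeta)\le Cy(z_j)\le C\gamma(z_j)$. Now (5.4) implies $\beta_1M^2j^2\le Cj^2$, which is false for large $M$.

Finally put $j_1=1$ and $j_{i+1}=Mj_i+1$. For small $h$, the intervals $I_i=[z_{j_i-1},z_{j_i}]$ and $J_i=[z_{j_i},z_{Mj_i}]$, $i\le n$, give $n$ alternations. $\square$

**Proof of Theorem 5.1.** We construct regular measures $\nu_n$, starting from $\nu_0(d\xi)=f_0(\xi)\,d\xi$. Let $D_n=[\delta_*+1/n,\delta_*+n+1]$. By Lemma 5.2, the minimizers belonging to $\nu_{n-1}$ and $\delta\in D_n$ lie in a compact subset of $(0,\infty)$. Choose $m\in C_c^\infty(0,\infty)$ positive on this set, with $2\pi|m|+|m'|\le\epsilon2^{-n}f_0$. Adding $e_h$ to the tail then changes the density by at most $\epsilon2^{-n}f_0$.

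By Lemmas 5.2 and 5.3, for almost every $\delta\in D_n$ the perturbed measure has $n$ alternations once $h$ is small. So for small $h$ the open set of such $\delta$ contains a compact set $D_n'\subset D_n$ with $|D_n\setminus D_n'|<2^{-n}$. Let $\nu_n$ be the perturbed measure for such an $h$. By compactness there is $\epsilon_n>0$ such that $n$ alternations persist for all $\delta\in D_n'$ when the tail of $\nu_n$ is changed by at most $\epsilon_n$. We choose the later values of $h$ so small that, for every $n$, the total change after stage $n$ is at most $\epsilon_n$.

The densities converge locally uniformly to a continuous $f$ with $|f-f_0|\le\epsilon f_0$. Let $\nu(d\xi)=f(\xi)\,d\xi$. By the Borel–Cantelli lemma, for almost every $\delta>\delta_*$ the pair $(\delta,\nu)$ has $n$ alternations for every $n$.

Next we show that $V^*=V$ on $(0,\infty)$ for almost every $\delta$. Let $V^{(n)}$ be the least super-solution when claims of size at most $1/n$ are deleted. Then $V^{(n)}\ge V$ by Lemma 3.1. By the proof of Theorem 4.6, for almost every $\delta$ each $V^{(n)}$ is the return function of a finite band strategy, whose state stays below $\max(z,Z)$ when started at $z$.

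Start the full model at $z+\eta$, where $\eta>0$. Pay the dividends of that strategy until it is ruined or until the time $\tau_n$ at which the total of the deleted claims exceeds $\eta$. Since $c$ is nondecreasing, the state of the full model is at least that of the truncated model up to then. Hence

$$V^*(z+\eta)\ge V^{(n)}(z)-\big(\max(z,Z)+p/\delta\big)\,\mathrm Ee^{-\delta\tau_n}.$$

As $\tau_n\to\infty$, we get $V^*(z+\eta)\ge V(z)$. Continuity of $V$ and Theorem 3.4(i) give $V^*=V$ on $(0,\infty)$.

If a finite band strategy with levels $b_1,\dots,b_N$ were optimal for such a $\delta$, Theorem 3.4(iii) would place some $b_j$ in the interior of the convex hull of each $I_i\cup J_i$. There could then be at most $N$ alternations, a contradiction. $\square$

Theorems 4.6 and 5.1 together give the dichotomy.

**Corollary 5.4.** *Fix $p>0$, $0\le r<\alpha$, $\sigma\ge0$ and $K\in[0,p/\alpha]$. The following are equivalent.*

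*(i) For every claim subordinator, a finite band strategy is optimal for almost every $\delta>r$.*

*(ii) $\sigma>0$ or $K=p/\alpha$.*

## 6 Conclusion

We have determined for which credit limits and volatilities a finite band strategy is optimal for every claim subordinator and almost every force of discount above the credit interest. Absolute ruin suffices, and so does a Brownian perturbation. In all other models the property holds for compound Poisson claims, but fails for some claim processes arbitrarily close to a gamma process. We have not described the exceptional null set of discount rates, and the arguments do not cover jump parts of unbounded variation.

## Appendix

We first record how super-solutions can be modified. Let $v$ be a super-solution. If $\sigma=0$, the inequality $cv'\le\Phi v\in L^1_{\rm loc}$ shows that $v$ is absolutely continuous on bounded subintervals of $[0,\infty)$. If $\sigma>0$, then $v-P$ is concave on $(0,\infty)$ whenever $sP''\ge\Phi v$, and the same conclusion follows.

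A minimum of two such functions has, almost everywhere, the derivatives of the smaller one. When $\sigma>0$, its second derivative has a nonpositive singular part. Also $\Phi\tilde v(z)\ge\Phi v(z)$ whenever $\tilde v\le v$ with equality at $z$. It follows that the minimum of two super-solutions is a super-solution.

The same observations justify the following *patching*. Let $I\subset[0,\infty)$ be a compact interval, and let $\varphi\ge0$ be absolutely continuous on $I$, and $C^2$ if $\sigma>0$. Suppose that $\varphi'\ge1$, and that $\varphi>v$ at the nonzero endpoints of $I$. Let $\tilde v=\min(v,\varphi)$ on $I$ and $\tilde v=v$ elsewhere. Then $\tilde v$ is a super-solution, provided that

$$s\varphi''+c\varphi'\le\Phi\tilde v\quad\text{a.e. on }\{\varphi<v\}.\tag{A.1}$$

**Proof of Lemma 3.1.** The function equal to $z+p/\delta$ on $[0,\infty)$ is a super-solution. By taking successive minima we obtain a decreasing sequence of super-solutions that converges, at every rational point, to the infimum of all super-solutions. Let $V$ be the right-continuous version of the limit. Since $\Phi v=(k*v)'$ and $cv'=(cv)'-c'v$, the distributional inequality passes to the limit. So $V$ is the least super-solution, and the stated bounds hold.

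Replacing $V$ beyond $Z$ by $V(Z)+z-Z$ gives a super-solution, because $\delta z\ge p+rz$ there. Hence $V$ has slope $1$ beyond $Z$. A super-solution for a kernel is also one for any larger kernel, which gives the monotonicity in $k$.

Finally, suppose that two kernels differ by at most $\epsilon$, and that both forces of discount are at least $\delta_0>r$. For both kernels the function $v_0(z)=(z+2p/\delta_0)/(\delta_0-r)$, $z\ge0$, satisfies $\Phi v_0-cv_0'\ge z+p/\delta_0$. So if $V$ belongs to one kernel, then $V+\epsilon v_0$ is a super-solution for the other. The two least super-solutions therefore differ by at most $\epsilon v_0$. $\square$

**Proof of Lemma 3.2.** Put $A_0=p/\delta$. In each case we patch $v=z+A_0$ near $0$, using $\Phi\tilde v(z)\ge k(z)\tilde v(z)$.

*Case (A).* Take $\varphi=z+2A_0(1-e^{-\theta z})$ on $[0,1]$. Where $\varphi<v$ we have $e^{-\theta z}>1/2$, so $s\varphi''+c\varphi'\le0$ for large $\theta$. Hence $V(z)\le Cz$. Let $sP''=\Phi V$ with $P(0)=P'(0)=0$. Concavity of $V-P$ gives $V'\le C+P'=C+(k*V)/s$, which is bounded on $(0,Z]$.

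*Case (B).* Choose $X>0$ with $k(X)\ge2\alpha$, and $A$ with $AX^2>X+A_0$. Take $\varphi=\max(z,Az^2)$ on $[0,X]$. Then $c\varphi'\le2\alpha\varphi$, so (A.1) holds. Thus $V(z)=z$ on $[0,z_*]$ with $z_*=1/A$. It follows that $V'\le1+(k*V')/c(z_*)$, and (V2) bounds $V'$.

*Case (C).* The Lipschitz statements follow from $V'\le(\lambda+\delta)V/c$. If $c(0)=0$, take $\varphi=Az^\theta$ on $[0,1]$, with $\theta=\min(1,\delta/\alpha)$ and $A$ large. Then $c\varphi'\le\delta\varphi$, so $V(0)=0$. $\square$

**Proof of Theorem 3.3.** We first establish a sub-solution property. Let $\varphi$ be $C^1$, and $C^2$ if $\sigma>0$. If $V-\varphi$ has a local maximum at $z>0$ and $\varphi'(z)>1$, then

$$s\varphi''(z)+c(z)\varphi'(z)\ge\Phi V(z).\tag{A.2}$$

Suppose that (A.2) fails. After adding a constant and a quartic to $\varphi$, we may assume that the maximum is strict and equal to $0$. By lower semicontinuity, (A.2) fails by a fixed margin on a small interval around $z$. Patch $V$ on this interval with $\varphi-\epsilon$. The difference $V-\tilde v$ lies in $[0,\epsilon]$ and is Lipschitz uniformly in $\epsilon$. Hence

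$$\Phi(V-\tilde v)\le\delta\epsilon+\int\min(\epsilon,C\xi)\,\nu(d\xi)\longrightarrow0\qquad(\epsilon\to0).$$

So (A.1) holds for small $\epsilon$, contrary to the minimality of $V$.

Let $\sigma>0$. On $[0,\infty)$, $V$ is the sum of a concave function and a $C^1$ function. At a downward jump of $V'$, a parabola with very negative curvature would violate (A.2). So $u$ is continuous. On an interval where $u>1$, let $sP''=\Phi V-cu$. Then $P$ is $C^2$ and $V-P$ is concave. If $V-P$ were not affine, a strictly concave parabola would touch it from above at an interior point, again violating (A.2). So $V$ is $C^2$ and solves the equation on each band. There $u'$ is uniformly bounded, and $u=1$ off the bands, so $u$ is Lipschitz.

At a barrier $b$ we have $u(b)=1$ and $g(b)=su'(b-)\le0$. If $g(b)<0$, then $su'\le g<0$ a.e. just above $b$, which contradicts $u\ge1$. This proves (ii), and (i) for $\sigma>0$.

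Let $\sigma=0$. Almost everywhere $1\le V'\le1+g/c$, so $g\ge0$ by right continuity. At a point of differentiability, $V$ is touched from above by a $C^1$ function. By (A.2), $V'$ equals $1$ or $1+g/c$ almost everywhere. On a compact subinterval of $\{g>0\}$ we have $g/c>2\epsilon$ for some $\epsilon>0$. By (A.2), $V(z)-(1+\epsilon)z$ has no interior local maximum there. So a point with $V'=1+g/c$ cannot be followed, within that interval, by a point with $V'=1$. This gives the splitting in (iii) almost everywhere. Right continuity of $g$ then shows that $u$ exists everywhere, is right-continuous, and satisfies (iii). Statement (i) follows from (iii).

It remains to prove (iv). If $c(0)=0$, then $V(0)=0$ and $g(0)=0$. Otherwise $\nu$ is finite and $V(0)\ge c(0)/(\lambda+\delta)>0$, so the proof of (A.2) also applies to a one-sided maximum at $0$. If $g(0)>0$, this excludes $u=1$ on a right neighbourhood of $0$, and (iii) gives the assertion. $\square$
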